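\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Bin}{Bin}

\title{\LARGE \bf Possible but Intractable:\\ Partial Recovery in Graph Alignment at Arbitrarily Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether partial recovery in the graph alignment problem can be achieved in polynomial time whenever it is information-theoretically possible and the noise is low. For correlated Erd\H{o}s-R\'enyi graphs of large enough average degree, this is known to be the case. We show that it fails for general graphs at every noise level. Our first result concerns the standard model, in which two copies of a parent graph keep each edge independently with probability $s$. Assuming that learning parity with noise is hard, we construct for every rational $s\in(0,1)$ bounded-degree parents for which exhaustive search matches a fraction $1-\epsilon$ of the nodes, while no polynomial-time algorithm matches a fraction $\epsilon$. This remains true when only $O(n^\delta)$ random edges are deleted. Our second result assumes only $\mathrm{NP}\neq\mathrm{RP}$ and allows a small fraction of adversarial deletions. It shows that partial recovery is intractable even when every permutation that preserves a noticeable fraction of the edges is partially correct.
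\end{abstract}

\section{Introduction}

In \emph{graph alignment}, one observes two noisy versions of the same network, with the node labels of one of them scrambled, and tries to find which nodes correspond. The problem arises when an anonymized social network is compared with a public one \cite{NS}, or when the protein interaction networks of two species are compared \cite{SXB}. In both cases, matching a constant fraction of the nodes is already of interest. This is known as \emph{partial recovery}.

Hall and Massouli\'e \cite{HM} showed that partial recovery is possible at constant average degree when the two graphs are subsampled from a common Erd\H{o}s-R\'enyi parent. Their algorithm enumerates all permutations, and they asked for a polynomial-time replacement. For Erd\H{o}s-R\'enyi parents, replacements have since been found, provided that the noise is below an explicit constant \cite{GMS,MWXY}. The networks that motivate the problem are not Erd\H{o}s-R\'enyi, however. Guarantees for exhaustive search have been extended to general parents \cite{RS,Vassaux}, whereas the analyses of the fast algorithms rely on the randomness of the parent. This raises a basic question. If two sparse graphs are nearly identical, and exhaustive search can align them, can at least some of their nodes be matched efficiently? Without noise, the answer is yes for bounded-degree graphs, by Luks's isomorphism algorithm \cite{Luks}.

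We show that the answer is no for any positive amount of noise, under standard complexity assumptions. Our first theorem keeps the noise model of \cite{HM} unchanged and alters only the parent. It shows that there is no level of correlation above which alignment becomes tractable for all bounded-degree parents. Our second theorem keeps instead the property that makes the algorithm of \cite{HM} work, namely that misplaced nodes cannot account for many common edges. It shows that this property does not lead to an efficient algorithm unless $\mathrm{NP}=\mathrm{RP}$. In both theorems, exhaustive search matches nearly all nodes and efficient algorithms match nearly none.

Each proof has one main obstacle. It is classical that linear equations can be encoded in graphs \cite{CFI}, but deleting edges only \emph{erases} equations, and Gaussian elimination is not troubled by erasures. For the first theorem, we convert erasures into errors by hiding one missing edge of the parent among many symmetric edges deleted by the noise. For the second theorem, the obstacle is that inapproximability reductions need not produce instances with an essentially unique solution, in which case there is no ground truth to recover. We construct a two-prover game in which one prover can almost never win with any answer other than the intended one. It is made of layers, each of which certifies the answers given in the layers below.

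Section~\ref{sec:model} describes the problem, reviews the literature, and states and discusses our results. Section~\ref{sec:random} treats random noise and Section~\ref{sec:adv} treats adversarial noise. One technical lemma is proved in the appendix.

\section{Mathematical description of our problem}\label{sec:model}

We present the optimization problem in Section~\ref{sub:gap} and the statistical model in Section~\ref{sub:sub}, each with the relevant earlier work. Section~\ref{sub:assume} recalls our complexity assumptions. The results and their discussion follow in Sections~\ref{sub:main} and~\ref{sub:disc}.

\subsection{The graph alignment problem}\label{sub:gap}

Let $G_A$ and $G_B$ be simple graphs on $[n]=\{1,\ldots,n\}$ and let $P_n$ be the set of permutations of $[n]$. We say that $\pi\in P_n$ \emph{preserves} an edge $\{i,j\}$ of $G_A$ if $\{\pi(i),\pi(j)\}$ is an edge of $G_B$. We write $\ov(\pi)$ for the fraction of the edges of $G_A$ that $\pi$ preserves. When there is a ground truth $\pi^*$, the accuracy of $\pi$ is
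$$\beta(\pi,\pi^*)=\frac1n\,|\{i:\pi(i)=\pi^*(i)\}|.$$

Maximizing $\ov$ is a quadratic assignment problem, and such problems are hard to approximate \cite{MMS}. Additive approximation algorithms exist for dense graphs; see \cite{DGNN} and the references there. The closest work to ours is that of O'Donnell, Wright, Wu and Zhou \cite{OWWZ}, which builds on the construction of Cai, F\"urer and Immerman \cite{CFI}. Under Feige's random 3XOR hypothesis, they find a constant $\epsilon_0>0$ such that, for every small $\epsilon>0$, no polynomial-time algorithm distinguishes $\max\ov\geq1-\epsilon$ from $\max\ov<1-\epsilon_0$. Their noise consists of rewired gadgets rather than independent deletions, and their result concerns the optimal value rather than the recovery of a ground truth.

\subsection{The subsampling model}\label{sub:sub}

The following model goes back to \cite{PG}. Let $G$ be a graph on $[n]$, the \emph{parent}, and let $s\in(0,1]$. The graphs $G_A$ and $G_{B'}$ are obtained independently from $G$ by keeping each edge independently with probability $s$. An independent uniform $\pi^*\in P_n$ is drawn, and we observe $G_A$ and $G_B=\pi^*(G_{B'})$. We call this the \emph{subsampling model} with parameters $(G,s)$. If $G$ is Erd\H{o}s-R\'enyi with edge probability $q/s$, it is the model $(n,q,s)$ of \cite{HM}.

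For Erd\H{o}s-R\'enyi parents, the bounds of \cite{HM} have been sharpened into thresholds \cite{WXY,DD} and into estimates of the recoverable fraction \cite{Du}. Partial recovery is achievable in polynomial time when the average degree is large enough and the squared edge correlation, which is close to $s^2$ in sparse graphs, exceeds Otter's constant $0.338\ldots$ \cite{GMS,MWXY}. Evidence of hardness, such as the low-degree bounds of \cite{DDL}, concerns correlations below this value. For more general parents, \cite{RS} and \cite{Vassaux} give conditions under which exhaustive estimators succeed. An efficient algorithm is known for inhomogeneous parents with independent edges, under conditions on the edge probabilities and with vanishing noise \cite{DFW}. We are not aware of an earlier hardness result for the subsampling model with $s$ close to $1$.

\subsection{A reminder regarding complexity assumptions}\label{sub:assume}

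Let $x\in\F_2^k$ be a uniform secret. A \emph{noisy parity of bias} $\eta$ is a pair $(a,\langle a,x\rangle+e)$, where $a\in\F_2^k$ is uniform and $e$ is an independent bit with $\E(-1)^e=\eta$. We use the following weak form of the \emph{learning parity with noise} (LPN) assumption.

\begin{quote}
There is an integer $c\geq1$ such that every randomized polynomial-time algorithm has advantage $o(1)$, as $k\to\infty$, in distinguishing polynomially many noisy parities of bias $k^{-c}$, independent given $x$, from independent uniform elements of $\F_2^k\times\F_2$.
\end{quote}

This follows from the usual assumption that $x$ is hard to find at some constant noise rate, because search reduces to decision \cite{BFKL,KSS} and one can always add noise.

Our other assumption is $\mathrm{NP}\neq\mathrm{RP}$. We use it through the Valiant-Vazirani theorem \cite{VV}: if a randomized polynomial-time algorithm always rejects unsatisfiable Boolean circuits, and accepts circuits with exactly one satisfying assignment with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.

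Throughout, ``whp'' means with probability tending to $1$.

\subsection{Main results}\label{sub:main}

\subsubsection{Random noise}

\begin{theorem}\label{th:random}
Assume LPN. Let $\epsilon\in(0,1)$ and let $s\in(0,1)$ be rational. There are a constant $\Delta$ and a random parent $G$ on $n=n(k)\geq k$ nodes, with maximum degree at most $\Delta$ and samplable in time polynomial in $k$, such that the following hold in the subsampling model $(G,s)$ as $k\to\infty$.
\begin{enumerate}[(i)]
\item An (exponential-time) algorithm which sees only $G_A$ and $G_B$ returns $\hat\pi$ with $\p[\beta(\hat\pi,\pi^*)\geq1-\epsilon]\to1$.
\item Every randomized polynomial-time algorithm, even if it is also given $G$, returns $\hat\pi$ with $\p[\beta(\hat\pi,\pi^*)\geq\epsilon]\to0$.
\end{enumerate}
Furthermore, for every $\delta>0$, the same conclusions hold for a sequence $s=s(k)$ with $0<1-s\leq n^{\delta-1}$, and with $\Delta$ depending only on $\epsilon$.
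\end{theorem}

The proof is given in Section~\ref{sec:random}. Part (i) is unconditional, and its algorithm does not exploit the node labels of either graph. In the last statement, the two graphs are isomorphic up to $O(n^\delta)$ randomly deleted edges.

\subsubsection{Adversarial noise}

The proof of possibility in \cite{HM} has two parts: $\pi^*$ produces many common edges, and no permutation produces many common edges at the nodes that it misplaces. We turn these into a deterministic promise.

\begin{definition}
A triple $(G_A,G_B,\pi^*)$ is \emph{$\epsilon$-identifiable} if the graphs have equally many edges, $\ov(\pi^*)\geq1-\epsilon$, and
\begin{equation}\label{eq:ident}
\ov(\pi)\leq\beta(\pi,\pi^*)+\epsilon\qquad\text{for all }\pi\in P_n.
\end{equation}
\end{definition}

Such graphs are obtained from a common parent, their union under $\pi^*$, by deleting at most a fraction $\epsilon$ of its edges. Every maximizer of $\ov$ is correct on a fraction $1-2\epsilon$ of the nodes. Moreover, any permutation with $\ov(\pi)\geq\alpha+\epsilon$ is correct on a fraction $\alpha$.

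\begin{theorem}\label{th:adv}
Assume $\mathrm{NP}\neq\mathrm{RP}$ and let $\epsilon,\alpha\in(0,1)$. There is a constant $\Delta$ such that no randomized polynomial-time algorithm has the following guarantee: for every $\epsilon$-identifiable triple of maximum degree at most $\Delta$, given $G_A$ and $G_B$, it returns $\hat\pi$ with $\p[\beta(\hat\pi,\pi^*)\geq\alpha]\geq1/2$.
\end{theorem}

The proof is given in Section~\ref{sec:adv}. The exponential-time algorithm of \cite{HM} succeeds on the hard instances (Remark~\ref{rem:HM}). The main ingredient, Proposition~\ref{prop:canon}, is a probabilistically checkable proof (PCP) with a uniqueness property. Strong canonical PCPs \cite{DGG,Paradise} guarantee that a proof accepted with probability close to $1$ is close to the intended proof. Inequality \eqref{eq:ident} requires such a guarantee at arbitrarily small acceptance probabilities. Parallel repetition alone does not provide it, since a prover may deviate in a single coordinate.

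\subsection{Discussion and future directions}\label{sub:disc}

\paragraph{Comparison of the two results.} Theorem~\ref{th:random} has the weaker noise and Theorem~\ref{th:adv} has the weaker assumption. Some cryptographic assumption is necessary in the former. Indeed, under (i), a sample from the law of $\pi^*$ given $(G_A,G_B)$ agrees whp with the estimator of (i) on a fraction $1-\epsilon$ of the nodes, hence with $\pi^*$ on a fraction $1-2\epsilon$. If one-way functions did not exist, this law could be sampled approximately in polynomial time for infinitely many $k$ \cite{IL}, contradicting (ii) for $\epsilon<1/3$. The same argument shows that $s<1$ is necessary: when $s=1$, the law is uniform over isomorphisms, and it can be sampled using \cite{Luks}.

\paragraph{Relevance of the results in practice.} An efficient alignment method cannot be justified on the sole grounds that the networks are sparse, very similar, and alignable in principle. Its analysis has to use further structure. Our hard instances are specially designed, so they do not suggest that any particular anonymized network is safe.

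\paragraph{Future research directions.} The parents of Theorem~\ref{th:random} are nearly symmetric and do not satisfy \eqref{eq:ident}. We do not know whether hardness persists when \eqref{eq:ident} and low random noise are imposed together. Our results also leave open the complexity of partial recovery for Erd\H{o}s-R\'enyi parents below Otter's threshold.

\section{Hardness under random noise}\label{sec:random}

We prove both statements of Theorem~\ref{th:random} at once. Either $s$ is constant and we set $s_0=s$, or $s=1-k^{-b}$ for a fixed integer $b\geq1$ and we set $s_0=1/2$. We write $\eta=k^{-c}$, with $c$ as in the LPN assumption, and take $k$ large.

\subsection{Preliminaries: blocks and missing edges}

We first need a bounded-degree structure that can be recognized after subsampling. Fix $D\geq40/s_0^5$ with $D-1$ a prime congruent to $1$ modulo $4$. By \cite{LPS}, we can construct in polynomial time a connected, vertex-transitive, $D$-regular graph $X$ on $\mathbb Z_N$, for some $k\leq N\leq k^4$, whose second largest eigenvalue is at most $D/2$. A \emph{block} is a copy of $X$ in which, for each edge, we add two new nodes adjacent to both of its endpoints. It has $(D+1)N$ nodes and $5DN/2$ edges. The nodes of $X$ are its \emph{main} nodes.

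An edge of a graph is \emph{confirmed} if it lies in at least two triangles. A \emph{giant} is a connected component, with more than $3N/4$ nodes, of the graph of confirmed edges.

\begin{lemma}\label{lem:block}
A block subsampled with probability $s$ has at most one giant, which consists of main nodes. It has one with probability at least $1-e^{-N}$. The probability $\rho$ that a given main node lies in a giant satisfies $\rho\geq1/2$ and $1-\rho\leq5DN(1-s)/2$.
\end{lemma}

\begin{proof}
An added node has degree at most two, so its edges are never confirmed. This gives the first claim. An edge of $X$ is confirmed if it survives together with its four added edges. These events are independent and have probability at least $s_0^5$. If there is no giant, some union $S$ of components has $N/8\leq|S|\leq7N/8$. At least $(D/2)|S|(N-|S|)/N\geq DN/20$ edges of $X$ leave $S$, and none is confirmed. By a union bound over $S$, this has probability at most $2^Ne^{-s_0^5DN/20}\leq e^{-N}$. Transitivity gives $\rho\geq\frac34(1-e^{-N})$. Finally, if no edge of the block is deleted, all main nodes lie in the giant.
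\end{proof}

Next we turn deletions into errors. Let $L$ be the least power of two with $L(1-s)\geq k/\eta^2$. Consider two lists of $L$ edges each, indexed by $\F_2$. For $z\in\F_2$, remove a uniformly chosen edge from list $z$, and remove each of the other $2L-1$ edges independently with probability $1-s$. Let $Q_z$ be the law of the set of removed edges. The next lemma is in the spirit of the rejection kernels of \cite{BBH}.

\begin{lemma}\label{lem:kernel}
There is a randomized polynomial-time procedure whose input is a bit $y$ and which has the following property for both values of $z$. If $y=z+e$ with $\E(-1)^e=\eta$, then the law of its output is within total variation distance $e^{-\Omega(k)}$ of $Q_z$.
\end{lemma}

\begin{proof}
Let $\mu=L(1-s)$ and let $Y_z$ be the number of edges removed from list $z$. With respect to independent removal of all $2L$ edges, $Q_z$ has density $Y_z/\mu$. Hence, with respect to $\bar Q=(Q_0+Q_1)/2$, it has density
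$$1+(-1)^z\theta,\qquad\text{where }\theta=\frac{Y_0-Y_1}{Y_0+Y_1}.$$
Let $\theta'=\theta\,\mathbf 1_{|\theta|\leq\eta}$. The procedure draws a set from $\bar Q$ and then exchanges the two lists with probability $(1-(-1)^y\theta'/\eta)/2$. The exchange preserves $\bar Q$ and changes the sign of $\theta'$, so the output has density $1+(-1)^y\theta'/\eta$. Averaging over $e$ gives density $1+(-1)^z\theta'$.

The distance to $Q_z$ is thus at most $\bar Q(|\theta|>\eta)$. We have $|\theta|\leq\eta$ whenever $Y_0,Y_1\in[(1-\eta)\mu,(1+\eta)\mu]$. Each of $Y_0,Y_1$ is within $1$ of a binomial variable of mean $\mu$, and $\eta^2\mu\geq k$, so the Chernoff bound concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:random}}

We define the parent, then prove (i) in Proposition~\ref{prop:possible} and (ii) in Proposition~\ref{prop:hard}. Choose integer constants $t\geq2$, $d$ and $C$, in this order, such that
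$$2^{-t}\leq\frac\epsilon8,\qquad t\,\p[\Bin(d,s_0/2)\leq1]\leq\frac\epsilon{10},\qquad C\geq\frac{170\,td(D+1)}{\epsilon}.$$
Let $m=k^{2ct+7}$ and $M=(t+1)m$. Draw a uniform matrix $a$ with rows $a_1,\ldots,a_M\in\F_2^k$. The first $m$ rows are \emph{tree rows}. The others are split into $m$ groups of $t$ rows, and $(h,j)$ denotes row $j$ of group $h$.

\paragraph{The skeleton.} Consider the following equations over $\F_2$, for $i\in[M]$ and $j\in[k]$:
$$X_{ij}=X_{i-1,j}\ \ (i\geq2),\qquad Z_{i0}=0,\qquad Z_{ij}=Z_{i,j-1}+a_{ij}X_{ij}.$$
The last equation is regarded as having three variables even when $a_{ij}=0$. Solutions correspond to vectors $x\in\F_2^k$, with $X_{ij}=x_j$ and $Z_{ik}=\langle a_i,x\rangle$. We build a graph $K(a)$ in three steps, the first of which follows \cite{CFI}.
\begin{enumerate}
\item For each variable $w$, create nodes $(w,0)$ and $(w,1)$. For each equation and each assignment of its variables that satisfies it, create a node joined to the nodes $(w,\text{value of }w)$. Each variable and each equation has its own color in $\{2,3,\ldots\}$, assigned consecutively in a fixed order and shared by its nodes.
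\item Let $z\in\F_2$. If $i$ is a tree row, join $(Z_{ik},z)$ to the root of a complete binary tree with $2L$ leaves, called tree $(i,z)$. If $i=(h,j)$, join $(Z_{ik},z)$ to the first node of a path with $2dR$ nodes, called path $(h,j,z)$. The nodes of this path are \emph{ports}, indexed in lexicographic order by $[d]\times[2R]$. All nodes created in this step have color $1$.
\item To each node of color $r$, attach three pendant paths with $r$ nodes each.
\end{enumerate}
Here $R$ is $dCN$ plus the number of nodes of $K(a)$ other than the ports and their pendant paths. This number depends on neither $R$ nor $a$. The graph $K(a)$ is triangle-free and has maximum degree at most $10$.

Each $x\in\F_2^k$ defines an automorphism $\tau_x$ of $K(a)$. It adds the solution corresponding to $x$ to the nodes of step 1, and carries the trees and paths along.

\begin{lemma}\label{lem:skeleton}
The isomorphism type of $K(a)$ determines $a$. For every automorphism of $K(a)$, there is an $x$ such that it agrees with $\tau_x$ on all ports and maps each tree $(i,z)$ onto tree $(i,z+\langle a_i,x\rangle)$.
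\end{lemma}

\begin{proof}
The colored nodes are those of degree at least three, and their colors can be read from their pendant paths. The four nodes of the last equation are joined to four different pairs of values of $(Z_{ij},Z_{i,j-1})$ if $a_{ij}=1$, and to two otherwise. This determines $a$. An automorphism preserves colors, so it adds a bit $\xi(w)$ to the two nodes of each variable $w$. It maps the satisfying assignments of each equation to satisfying assignments, so $\xi$ is a solution. Trees and paths must follow the nodes to which they are attached.
\end{proof}

\paragraph{The parent.} Replace each node of $K(a)$ by a block. Replace each edge of $K(a)$ by the perfect matching between the equally numbered main nodes of the two blocks. Then make two additions.
\begin{itemize}
\item For each of the $L$ pairs of sibling leaves in each tree, add a single \emph{weak edge} between the main nodes numbered $0$ of their two blocks.
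\item For each $(h,u,v,z)\in[m]\times[R]\times[CN]\times\F_2^t$, add a node called a \emph{reader}. For all $j\in[t]$ and $l\in[d]$, join it to main node $v\bmod N$ in the block of port $(l,u+lv)$ of path $(h,j,z_j)$.
\end{itemize}
Call the result $G^+$. The parent $G$ is $G^+$ minus one fixed weak edge in each tree $(i,0)$.

A reader has degree $td$ and a main node is adjacent to at most $2^tC$ readers. Hence the maximum degree is bounded in terms of $s_0$ and $\epsilon$. The skeleton has at most $R+16mtdR\leq17mtdR$ nodes, and there are $2^tCmRN$ readers. By the choice of $C$, all but $\epsilon n/10$ nodes of $G$ are readers.

We also have $L\leq n\leq k^{O(1)}L$, with an exponent that does not depend on $b$. When $s=1-k^{-b}$, it follows that $n(1-s)\leq k^{O(1)}$ while $n\geq k^b$. Taking $b$ large gives $1-s\leq n^{\delta-1}$.

\begin{proposition}\label{prop:possible}
There is an algorithm which, given an arbitrarily relabeled subsample of $G$, whp outputs the true names of at least $(1-\epsilon/2)n$ nodes and no false name.
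\end{proposition}

Part (i) follows by running this algorithm on $G_A$ and on $G_B$, matching equal names, and completing the permutation arbitrarily.

\begin{proof}
We first recover the skeleton. An edge of $G$ that is not inside a block lies in at most one triangle, and a triangle with an edge inside a block is contained in that block. The giants of the observed graph are thus the giants of its blocks. By Lemma~\ref{lem:block}, whp every block has one.

For two adjacent nodes of $K(a)$, at least $N/2$ matching edges then have both endpoints in giants, and with probability $1-e^{-\Omega(N)}$ at least two of them survive. The blocks of two non-adjacent nodes are joined by at most one edge. Declaring two giants adjacent when at least two edges join them therefore yields, whp, an unlabeled copy of $K(a)$. By Lemma~\ref{lem:skeleton}, this reveals $a$.

We next remove the ambiguity caused by the automorphisms. Let $W_{iz}$ be the number of pairs of sibling leaves in tree $(i,z)$ that do not have a surviving weak edge with both endpoints in giants. Different pairs involve disjoint sets of edges. So, with $p=1-s\rho^2$, the $W_{iz}$ are independent, with
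$$W_{i0}\sim1+\Bin(L-1,p),\qquad W_{i1}\sim\Bin(L,p).$$
Lemma~\ref{lem:block} gives $1-p\geq s_0/4$ and $Lp\leq6DNL(1-s)=O(k^{2c+5})$.

Among all isomorphisms from the observed copy to $K(a)$, the algorithm selects one that maximizes $\sum_{i\leq m}(W_{i0}-W_{i1})$, with the trees named according to that isomorphism. Each isomorphism differs from the true one by an automorphism. If $x$ is the vector given by Lemma~\ref{lem:skeleton}, its score is lower than the true score by
$$2\sum_{i\leq m:\ \langle a_i,x\rangle=1}(W_{i0}-W_{i1}).$$
Whp over $a$, this sum has at least $m/4$ terms for every $x\neq0$. It then has mean at least $ms_0/16$ and variance at most $2mLp$. By Bernstein's inequality, it is nonpositive with probability $\exp(-\Omega(m/(Lp+1)))\leq e^{-\Omega(k^2)}$. A union bound over $2^k$ vectors shows that whp the selected isomorphism has $x=0$. It then names all ports correctly.

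Finally, call an edge of a reader \emph{useful} if it survives and its other endpoint is in a giant. The $td$ edges of a reader go to different blocks, so they are useful independently, each with probability at least $s_0/2$. With probability at least $1-\epsilon/10$, the reader has two useful edges into each of its $t$ paths. These edges reveal $h$, $z$, and the value of $u+lv$ for two known values of $l$, hence the name of the reader. No other node can be mistaken for such a reader, as only readers have neighbors in the blocks of two different paths. Different groups $h$ involve disjoint sets of edges, so by Chebyshev's inequality whp a fraction $1-\epsilon/5$ of the readers is named.
\end{proof}

\begin{proposition}\label{prop:hard}
Under LPN, every randomized polynomial-time algorithm $\mathcal A$ with input $(G,G_A,G_B)$ satisfies $\p[\beta(\hat\pi,\pi^*)\geq\epsilon]\to0$.
\end{proposition}

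\begin{proof}
We construct a distinguisher for LPN. Given samples $(a_i,y_i)_{i\leq M}$, it builds $G$ and $G^+$ from $a$ and subsamples $G$ to get $G_A$. It then draws a subgraph $H$ of $G^+$. Each edge that is not weak is kept independently with probability $s$. For each tree row $i$, the weak edges removed from trees $(i,0)$ and $(i,1)$ are obtained by applying Lemma~\ref{lem:kernel} to $y_i$. The distinguisher draws a uniform $\sigma\in P_n$ and computes $\hat\pi=\mathcal A(G,G_A,\sigma(H))$.

For each group $h$, it picks a uniform reader $(h,u,v,z)$. If $\sigma^{-1}\hat\pi$ maps this reader to one of the form $(h,u,v,z')$, it sets $\hat z_h=z+z'$. Otherwise it sets $\hat z_h=0$. It accepts if
$$T:=\frac1m\sum_{h=1}^m\prod_{j=1}^t\frac{1+\eta^{-1}(-1)^{\hat z_{hj}+y_{(h,j)}}}{2}\ \geq\ \frac\epsilon4.$$
The bits $y_{(h,j)}$ are not used before this last step. Conditionally on $a$, $\hat z$ and the secret (if there is one), the $m$ products are independent and bounded by $\eta^{-t}$ in absolute value. So $T$ has conditional variance at most $\eta^{-2t}/m=k^{-7}$.

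If the samples are uniform, the conditional mean of $T$ is $2^{-t}\leq\epsilon/8$, and the distinguisher accepts with probability $o(1)$.

Suppose now that the samples are noisy parities of $x$, and let $z_h^*=(\langle a_{(h,j)},x\rangle)_{j\leq t}$. The conditional mean of $T$ is the fraction of groups with $\hat z_h=z_h^*$. Extend $\tau_x$ to an automorphism of $G^+$ by moving whole blocks and by mapping reader $(h,u,v,z)$ to $(h,u,v,z+z_h^*)$. Let $\lambda$ be the automorphism of $G^+$ induced by independent uniform automorphisms of the $2m$ rooted binary trees. It fixes every reader.

The graph $\lambda\tau_x(G)$ is $G^+$ minus one uniform weak edge in tree $(i,\langle a_i,x\rangle)$, independently for each $i\leq m$. Hence, if $G_{B'}$ is a subsample of $G$, the weak edges of row $i$ that are absent from $\lambda\tau_x(G_{B'})$ have law $Q_{\langle a_i,x\rangle}$. By Lemma~\ref{lem:kernel}, given $a$ and $x$, we can couple $H$ with $(\lambda,G_{B'})$ so that $H=\lambda\tau_x(G_{B'})$ with probability $1-me^{-\Omega(k)}$.

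Set $\pi^*=\sigma\lambda\tau_x$. This permutation is uniform and independent of $(G,G_A,G_{B'})$, and whp $\sigma(H)=\pi^*(G_{B'})$. So whp the input of $\mathcal A$ coincides with an instance of the subsampling model whose ground truth is $\pi^*$. Whenever $\hat\pi$ is correct on the reader picked in group $h$, we have $\hat z_h=z_h^*$. If $\beta(\hat\pi,\pi^*)\geq\epsilon$, then $\hat\pi$ is correct on at least a fraction $\epsilon/2$ of the readers. Except with probability $o(1)$, it is then correct on a fraction $\epsilon/3$ of the $m$ picked readers, and $T\geq\epsilon/4$.

The advantage of the distinguisher is thus at least $\p[\beta(\hat\pi,\pi^*)\geq\epsilon]-o(1)$. By LPN, this tends to $0$.
\end{proof}

\section{Hardness under adversarial noise}\label{sec:adv}

In this section we prove Theorem~\ref{th:adv}. The notation is independent of that of Section~\ref{sec:random}. For a subset $X$ of a finite set that is clear from the context, $\mu(X)$ denotes its relative size.

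\subsection{Preliminaries: games and the PCP theorem}

A \emph{game} $\G$ consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a relation $C_e\subseteq\Sigma^2$ for each edge. A labeling $f:U\cup V\to\Sigma$ \emph{satisfies} $e=(u,v)$ if $(f(u),f(v))\in C_e$. In a \emph{projection game}, each $C_e$ is the graph of a map $p_e:\Sigma\to\Sigma$. In a \emph{coset game}, the alphabet is an abelian group $\Gamma$ and each $C_e=b_e+R_e$ is a coset of a subgroup $R_e\leq\Gamma^2$.

For $r:V\to\Sigma\cup\{\bot\}$, define
$$\val(\G\mid r)=\max_f\ \p_{e=(u,v)\in E}\big[f\text{ satisfies }e\text{ and }f(v)\neq r(v)\big].$$
Taking $r\equiv\bot$ gives the usual value, which we denote by $\val(\G)$.

\begin{definition}
An \emph{$(\eta,\delta)$-canonical reduction} is a polynomial-time map from Boolean circuits $\varphi$ to games $\G$ over a fixed alphabet, with the following properties.
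\begin{enumerate}[(a)]
\item If $\varphi$ is unsatisfiable, then $\val(\G)\leq\delta$.
\item If $\varphi$ has exactly one satisfying assignment, there is a labeling $f^*$ that satisfies at least a fraction $1-\eta$ of the edges and has $\val(\G\mid f^*|_V)\leq\delta$.
\item The multigraph is biregular, its degrees are constants, and $|U|\leq\delta|V|$.
\end{enumerate}
\end{definition}

We use the following standard form of the PCP and parallel repetition theorems.

\begin{theorem}[\cite{AS,ALMSS,Raz}]\label{th:pcp}
For every $\delta>0$, there are integers $k,d$ and a polynomial-time map from circuits to projection games over $[k]$ in which $|U|$ is a power of two and all nodes of $U$ have degree $d$. If the circuit is unsatisfiable, the game has value at most $\delta$. Given the circuit and a satisfying assignment, a deterministic polynomial-time algorithm computes a labeling that satisfies all edges.
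\end{theorem}

To obtain this form, one starts from the witness-preserving reduction to gap 3SAT given by the PCP theorem. One adds clauses on fresh variables until their number is a power of two, which at most halves the gap, and repeats the clause-variable game in parallel.

We also need expanders of all sizes. For every $\delta>0$ there is a $D$ such that, on any number of nodes, one can construct in polynomial time a $D$-regular multigraph in which the fraction of directed edges going from a set $X$ to a set $Y$ is at most
\begin{equation}\label{eq:mixing}
\mu(X)\mu(Y)+\delta\sqrt{\mu(X)\mu(Y)}.
\end{equation}
For instance, one can add loops to the expanders of \cite[Section 2]{Dinur} and take a power.

\subsection{Proof of Theorem \ref{th:adv}}

The proof has three steps. We construct canonical projection games (Proposition~\ref{prop:canon}), turn them into coset games (Proposition~\ref{prop:coset}), and turn these into graphs (Proposition~\ref{prop:graphs}).

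\begin{proposition}\label{prop:canon}
For every $\delta>0$, there is a $(0,3\delta)$-canonical reduction to projection games.
\end{proposition}

The game has $J$ layers. Each layer proves that the answers in the earlier layers are those that the algorithm of Theorem~\ref{th:pcp} computes from a satisfying assignment. A first deviation may go unnoticed in its own layer, but it makes the statements of all later layers false.

\begin{proof}
\emph{Construction.} Let $J=\lceil1/\delta\rceil$ and let $H_0$ consist of the empty sequence. For $j=0,\ldots,J-1$, let $k_j,d_j$ be given by Theorem~\ref{th:pcp} with error $\delta/|H_j|$, and set $H_{j+1}=H_j\times[k_j]$. The set $H=H_0\cup\cdots\cup H_{J-1}$ has constant size.

A node of $U$ is a family $\omega=(\omega_h)_{h\in H}$ of strings in $\{0,1\}^b$. It defines circuits $\varphi_h$, all with the same inputs as $\varphi$, starting from $\varphi_\emptyset=\varphi$. For $h\in H_j$, let $\G_h$ be the game associated with $\varphi_h$ at error $\delta/|H_j|$. Let $u_h$ be the left node of $\G_h$ indexed by the first bits of $\omega_h$. Let $f_{h,w}$ be the labeling computed from a satisfying assignment $w$ of $\varphi_h$. For $\sigma\in[k_j]$, the circuit $\varphi_{h\sigma}$ accepts $w$ if and only if
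$$\varphi_h(w)=1\quad\text{and}\quad f_{h,w}(u_h)=\sigma.$$
It is constructed in polynomial time from $(\varphi_h,u_h,\sigma)$. As $J$ is constant, all circuits and games have size polynomial in $|\varphi|$, so $b=O(\log|\varphi|)$ suffices. Note that $\varphi_h$ depends only on the strings indexed by proper prefixes of $h$.

There is one edge for each choice of $\omega$, of a layer $j\in\{0,\ldots,J-1\}$, and of indices $t_h\in[d_{|h|}]$ for all $h\in H$. Let $e_h=(u_h,v_h)$ be the $t_h$-th edge of $\G_h$ at $u_h$. Our edge joins $\omega$ to
$$v=\big(j,\ (\omega_h)_{|h|<j},\ (v_h)_{h\in H_j}\big),$$
and $V$ is the set of tuples obtained in this way. The alphabet is $H_J$, in which we embed each $H_{j+1}$ by padding. The projection of the edge is
$$(\sigma_0,\ldots,\sigma_{J-1})\longmapsto\big(h,\,p_{e_h}(\sigma_j)\big),\qquad\text{where }h=(\sigma_0,\ldots,\sigma_{j-1}).$$

\emph{The intended labeling.} Suppose that $w$ is the only satisfying assignment of $\varphi$. Given $\omega$, let $h_0^*=\emptyset$ and $h_{j+1}^*=(h_j^*,f_{h_j^*,w}(u_{h_j^*}))$. By induction, $h_j^*$ is the only $h\in H_j$ for which $\varphi_h$ is satisfiable. It is determined by $(\omega_h)_{|h|<j}$. We can therefore set $f^*(\omega)=h_J^*$ and $f^*(v)=(h_j^*,f_{h_j^*,w}(v_{h_j^*}))$. This labeling satisfies every edge. We let $r=f^*|_V$ in this case, and $r\equiv\bot$ if $\varphi$ is unsatisfiable.

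\emph{Other labelings.} Fix a labeling $f$ and draw a uniform edge. Let $j$ be its layer and let $\hat h$ be the prefix of length $j$ of $f(\omega)$.

We first bound the probability that the edge is satisfied and $\varphi_{\hat h}$ is unsatisfiable. Condition on $j$ and fix $h\in H_j$. Condition also on $(\omega_{h'},t_{h'})$ for all $h'\neq h$, which determines $\varphi_h$, and on the bits of $\omega_h$ that are not used to index $u_h$. Then $e_h$ is a uniform edge of $\G_h$, the node $\omega$ is a function of $u_h$, and the node $v$ is a function of $v_h$. The coordinates of index $j$ of $f(\omega)$ and $f(v)$ thus define a labeling of $\G_h$. This labeling satisfies $e_h$ whenever $f$ satisfies our edge and $\hat h=h$. If $\varphi_h$ is unsatisfiable, that has probability at most $\delta/|H_j|$. Summing over $h$ gives the bound $\delta$.

Suppose next that the edge is satisfied, that $\varphi_{\hat h}$ is satisfiable, and that $f(v)\neq r(v)$. Then $\hat h=h_j^*$. The labels $f(\omega)$ and $f^*(\omega)$ have different projections, so they differ at index $j$. Thus $j$ is the \emph{first} index at which they differ. As $j$ is uniform and independent of $\omega$, this has probability at most $1/J$. Altogether, $\val(\G\mid r)\leq2\delta$.

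\emph{Degree reduction.} All nodes of $U$ have the same constant degree $d_U\geq J$. We treat $V$ as in \cite{MR,DH}. For each $v$, place a multigraph satisfying \eqref{eq:mixing} on the set of edges at $v$, and create a node $(v,e')$ for each such edge $e'$. Replace each edge $e=(u,v)$ by $D$ edges with projection $p_e$, which join $u$ to the nodes $(v,e')$ for the neighbors $e'$ of $e$. The degrees are now $Dd_U$ and $D$, which gives (c). The copies of $v$ inherit $f^*(v)$ and $r(v)$.

For a labeling $f$ of the new game and a fixed $v$, let $X_\sigma=\{e=(u,v):p_e(f(u))=\sigma\}$ and $Y_\sigma=\{e':f(v,e')=\sigma\}$. By \eqref{eq:mixing} and the Cauchy-Schwarz inequality, the fraction of the edges at copies of $v$ that are satisfied with a label other than $r(v)$ is at most
$$\sum_{\sigma\neq r(v)}\mu(X_\sigma)\mu(Y_\sigma)+\delta.$$
The sum is the expectation of the same fraction in the old game, when $v$ takes the label of a uniform copy. Hence $\val(\cdot\mid r)$ increases by at most $\delta$.
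\end{proof}

The next step replaces labels by linear combinations of labels. As in \cite{Hastad}, a little noise forces these combinations to be short.

\begin{proposition}\label{prop:coset}
For every $\epsilon\in(0,1)$, there is an $(\epsilon,\epsilon)$-canonical reduction to coset games.
\end{proposition}

\begin{proof}
Choose integers $T\geq1/\epsilon$ and $K$ with $(1-1/T)^K\leq\epsilon/2$. Start from a $(0,\delta)$-canonical reduction to projection games, with $\delta=\epsilon/(2K^2)$. We may assume that $T$ divides $|\Sigma|$, by using the alphabet $\Sigma\times[T]$ and the projections $(\sigma,i)\mapsto(p_e(\sigma),1)$. Let $\Gamma=\F_2^\Sigma$, identify labels with unit vectors, and extend each $p_e$ linearly. Replace each edge $e$ by parallel edges $(e,S)$, one for each $S\subseteq\Sigma$ of size $|\Sigma|/T$, with
$$C_{e,S}=\Big\{(x,y)\in\Gamma^2:\ x|_S=0,\ \ \sum_\sigma x_\sigma=1,\ \ y=p_e(x)\Big\}.$$
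This is a nonempty affine subspace, hence a coset. Property (c) is unaffected. The labeling $f^*$ violates $(e,S)$ only when $f^*(u)\in S$, which happens for a fraction $1/T$ of the edges.

Let $r$ be $f^*|_V$ or $\bot$, as before, and let $f$ be a labeling by vectors. If $f(u)$ has more than $K$ nonzero entries, then $(e,S)$ is satisfied for at most a fraction $(1-1/T)^K$ of the sets $S$. Call $e=(u,v)$ \emph{short} if $f(u)$ has at most $K$ nonzero entries, some $(e,S)$ is satisfied, and $f(v)\neq r(v)$. In that case the support of $f(v)$ has odd size at most $K$. It thus contains some $\tau\neq r(v)$, and the support of $f(u)$ contains some $\sigma$ with $p_e(\sigma)=\tau$.

Label each node independently by a uniform element of its support, or arbitrarily if the support is empty. Each short edge is then satisfied with a label other than $r(v)$ with probability at least $1/K^2$. So at most a fraction $K^2\delta=\epsilon/2$ of the edges are short, and the new game has $\val(\cdot\mid r)\leq\epsilon$.
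\end{proof}

We now pass to graphs. Let $\G$ be a biregular coset game with $|\Gamma|=g$ and maximum degree $\Delta_0$. For an integer $N$, each node $w$ of $\G$ gives a \emph{cloud} $W_w=\{w\}\times[N]\times\Gamma$, which is a union of \emph{fibers} $\{w\}\times\{i\}\times\Gamma$. The following lemma provides gadgets whose only approximate symmetries are the intended ones. Its proof is in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Fix $g$, $\Delta_0$ and $\gamma\in(0,1)$. There are a constant $m$ and a polynomial-time algorithm which, given $\G$, outputs $N$ and, for each edge $e=(u,v)$, an $mg$-regular bipartite graph $H_e$ between $W_u$ and $W_v$. With $F=mg^2N$ denoting the number of edges of $H_e$, the following hold.
\begin{enumerate}[(i)]
\item For each $(i,j)\in[N]^2$, the set of $(x,y)$ such that $(u,i,x)$ and $(v,j,y)$ are adjacent in $H_e$ is either empty or a coset of $R_e$. In the latter case we call $(i,j)$ a \emph{base pair} of $e$. Parallel edges have no base pair in common.
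\item At most $(\mu(X)\mu(Y)+\gamma)F$ edges of $H_e$ join any $X\subseteq W_u$ to any $Y\subseteq W_v$.
\item Any injection from a subset of the nodes of $H_e$ to the nodes of $H_{e'}$ maps at most $\gamma F$ edges of $H_e$ to edges of $H_{e'}$. When $e=e'$, we do not count edges whose two endpoints stay in their own fibers.
\end{enumerate}
\end{lemma}

Let $H_e'$ be obtained from $H_e$ by translating $W_u$ and $W_v$ by the two components of $b_e$. On the union of the clouds, define
$$G_A=\bigcup_eH_e,\qquad G_B=\bigcup_eH_e'.$$
By (i), these unions are edge-disjoint. Both graphs are thus biregular, with the same constant degrees. For a labeling $f$, let $\pi_f(w,i,x)=(w,i,x+f(w))$. If $f$ satisfies $e$, then $\pi_f$ maps $H_e$ onto $H_e'$. Given any permutation $\pi$, we say that $(w,i,x)$ \emph{has shift} $a$ if $\pi(w,i,x)=(w,i,x+a)$.

\begin{proposition}\label{prop:graphs}
Let $\pi$ be a permutation and let $r:V\to\Gamma\cup\{\bot\}$. Consider the edges of $G_A$ that $\pi$ preserves and whose endpoint in a cloud $W_v$, $v\in V$, does not have shift $r(v)$. They form a fraction at most $\val(\G\mid r)+5\Delta_0\sqrt\gamma+g^2\gamma$ of the edges of $G_A$.
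\end{proposition}

\begin{proof}
Fix $e=(u,v)$. Call a preserved edge of $H_e$ \emph{straight} if its image is in $H_e'$ and both of its endpoints have a shift. We first count the preserved edges that are not straight.

By K\H{o}nig's theorem, $E$ is a union of $\Delta_0$ matchings. Fix one of them. For $e'$ in this matching, let $X_{e'}\subseteq W_u$ and $Y_{e'}\subseteq W_v$ consist of the nodes that $\pi$ maps to nodes of $H'_{e'}$. These sets are disjoint for different $e'$, and an edge of $H_e$ that is mapped into $H'_{e'}$ joins $X_{e'}$ to $Y_{e'}$.

At most $1/\sqrt\gamma$ edges $e'$ have $\mu(X_{e'})>\sqrt\gamma$. Translations preserve fibers, so (iii) applies to $H'_{e'}$ as well, and each such $e'$ accounts for at most $\gamma F$ edges that are not straight. Group the remaining $e'$ greedily into at most $1/\sqrt\gamma+1$ classes, such that the union of the sets $X_{e'}$ in each class has relative size at most $2\sqrt\gamma$. Applying (ii) to the two unions in each class, these $e'$ account for at most
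$$\big(2\sqrt\gamma+(1/\sqrt\gamma+1)\gamma\big)F\leq4\sqrt\gamma\,F$$
edges. Summing over the matchings, at most $5\Delta_0\sqrt\gamma\,F$ preserved edges of $H_e$ are not straight.

By (i), the shifts $(a,a')$ of the endpoints of a straight edge lie in $b_e+R_e=C_e$. Let $\mu_w(a)$ be the fraction of nodes of $W_w$ with shift $a$. By (ii), the number of straight edges with $a'\neq r(v)$ is at most
$$\Big(\sum_{(a,a')\in C_e,\ a'\neq r(v)}\mu_u(a)\mu_v(a')+g^2\gamma\Big)F.$$
Label each $w$ independently by the shift of a uniform node of $W_w$, or arbitrarily if that node has none. The sum is at most the probability that this labeling satisfies $e$ with a label other than $r(v)$. Its average over $e$ is therefore at most $\val(\G\mid r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adv}]
Let $\epsilon'=\min\{\epsilon,\alpha,1-\alpha\}/10$. Given a circuit $\varphi$, apply Proposition~\ref{prop:coset} with $\epsilon'$. Construct $G_A$ and $G_B$ with $\gamma$ small enough that $5\Delta_0\sqrt\gamma+g^2\gamma\leq\epsilon'$. Their maximum degree is a constant $\Delta$. Let $W$ be the union of the clouds $W_v$, $v\in V$. Then $|W|\geq(1-\epsilon')n$, all nodes of $W$ have the same degree, and every edge has exactly one endpoint in $W$.

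If $\varphi$ is unsatisfiable, Proposition~\ref{prop:graphs} gives $\ov(\pi)\leq2\epsilon'$ for all $\pi$. If $\varphi$ has exactly one satisfying assignment, let $\pi^*=\pi_{f^*}$, so that $\ov(\pi^*)\geq1-\epsilon'$. By Proposition~\ref{prop:graphs}, for every $\pi$, the preserved edges whose endpoint in $W$ is misplaced form a fraction at most $2\epsilon'$ of all edges. Hence
$$\ov(\pi)\leq\frac{\beta(\pi,\pi^*)}{1-\epsilon'}+2\epsilon'\leq\beta(\pi,\pi^*)+4\epsilon',$$
and $(G_A,G_B,\pi^*)$ is $\epsilon$-identifiable.

Suppose that an algorithm has the guarantee of the theorem, and let $\hat\pi$ be its output on $(G_A,G_B)$. Choose a permutation of $W$ that agrees with $\hat\pi$ on $W\cap\hat\pi^{-1}(W)$, and extend it to all nodes so as to maximize $\ov$. Since every edge has an endpoint in $W$, this is a linear assignment problem, which can be solved in polynomial time. Accept $\varphi$ if the resulting permutation has $\ov>2\epsilon'$.

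An unsatisfiable circuit is never accepted. If $\varphi$ has exactly one satisfying assignment, then with probability at least $1/2$ our permutation of $W$ agrees with $\pi^*$ on a fraction $\alpha-\epsilon'$ of $W$. Extending it by $\pi^*$ outside $W$ would give $\ov\geq\alpha-2\epsilon'>2\epsilon'$, so we accept. By the Valiant-Vazirani theorem, $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}\label{rem:HM}
Let $d$ be the degree of the nodes of $W$. With $d$ in place of $nqs$, the algorithm of \cite{HM} searches for a permutation under which $(1+\alpha)n/2$ nodes each have at least $d/2$ preserved edges. On the instances above, $\pi^*$ has at least $(1-3\epsilon')n$ such nodes, so the search succeeds. Under any permutation, at most $5\epsilon'n$ such nodes are misplaced, so the output is correct on a fraction $\alpha$ of the nodes.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}

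We use a union bound over injections, as in \cite{HM,OWWZ}. To make the construction deterministic, we keep the gadgets small enough for exhaustive search, an idea used in \cite{GW}.

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
Fix an integer $m\geq\max\{2/\gamma^2,\,8(6g+2)/\gamma\}$. Implied constants depend on $m$, $g$ and $\Delta_0$, and $N$ is at least a large constant $N_0$. We choose the gadgets one at a time, and show that a random choice of $H_e$ is compatible with the earlier ones with positive probability.

For each coset $K$ of $R_e$ in $\Gamma^2$, draw $m$ independent uniform permutations of $[N]$. For each such permutation $\rho$, each $i\in[N]$ and each $(x,y)\in K$, join $(u,i,x)$ to $(v,\rho(i),y)$. At most $mg^2$ permutations are drawn in total.

\emph{Property (i).} Let $\mathcal E$ be the event that the pairs $(i,\rho(i))$ are all distinct and are not base pairs of earlier parallel edges. On $\mathcal E$, property (i) holds. Moreover, a node $(u,i,x)$ has exactly $m$ neighbors for each $y\in\Gamma$, and symmetrically, so $H_e$ is $mg$-regular.

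Draw the permutations successively. As long as there is no collision, the pairs to be avoided form a regular bipartite graph of some degree $t\leq t_0:=\Delta_0mg^2$. The permanent of an $N\times N$ doubly stochastic matrix is at least $N!/N^N$ \cite{Egorychev}. So the next permutation avoids these pairs with probability at least $(1-t/N)^N\geq e^{-2t_0}$. Thus $\p(\mathcal E)\geq p_0:=e^{-2t_0mg^2}$.

\emph{Property (ii).} Fix a coset $K$ and sets $I,I'\subseteq[N]$. The number of pairs $(i,\rho(i))\in I\times I'$, over the $m$ permutations of $K$, is a sum of $m$ independent hypergeometric variables. By \cite[Theorems 1 and 4]{Hoeffding}, it exceeds $m|I||I'|/N+\gamma mN$ with probability at most $e^{-2\gamma^2mN}\leq e^{-4N}$. Except with probability $g^2e^{-2N}$, this happens for no $K,I,I'$. For each $(x,y)\in\Gamma^2$, apply the bound to the coset of $(x,y)$, with $I=\{i:(u,i,x)\in X\}$ and $I'=\{j:(v,j,y)\in Y\}$. Summing gives at most $m|X||Y|/N+\gamma F$ edges between $X$ and $Y$, which is (ii).

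\emph{Property (iii).} A uniform permutation contains $l$ given pairs with probability at most $(N-l)!/N!\leq(e/N)^l$. Summing over the ways of assigning pairs to permutations, any $l$ distinct elements of $[N]^2$ are all base pairs with probability at most $(emg^2/N)^l$. Let $M=(6g+2)N$, so that $M\leq\gamma F/(8g^2)$. Fix an injection $\psi$ as in (iii). We bound the probability that $\mathcal E$ holds and $\psi$ violates (iii).

Suppose first that $e'$ is an earlier edge. At most $F$ pairs in $W_u\times W_v$ are mapped by $\psi$ to edges of $H_{e'}$. A base pair carries at most $g^2$ edges, so a violation requires $M$ of these pairs to be edges of $H_e$ with distinct base pairs. This has probability at most
$$\binom FM\Big(\frac{emg^2}N\Big)^M=O(1/N)^M.$$

Suppose now that $e'=e$. If an edge counted in (iii) has the same base pair as its image, then $\psi$ sends each endpoint to the fiber of the other. Each node of $W_u$ lies in at most $g$ such edges, so there are at most $g^2N\leq\gamma F/2$ of them. A violation thus requires $\gamma F/2$ edges whose base pair differs from that of their image. Each base pair carries at most $g^2$ of these edges and at most $g^2$ of their images. A greedy selection, which discards at most $4g^2$ edges per step, gives $M$ edges which together with their images have $2M$ distinct base pairs. This has probability at most
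$$\binom{(gN)^2}M\Big(\frac{emg^2}N\Big)^{2M}=O(1/N)^M.$$

Both bounds are at most $N^{-M/2}$, and there are at most $(2gN+1)^{2gN}\leq N^{3gN}$ injections. So, for each $e'$, the probability that $\mathcal E$ holds and (iii) fails for $(e,e')$ is at most $N^{-N}$. The property for $(e',e)$ follows by inverting the injection.

\emph{Conclusion.} Let $N$ be the least integer with $N\geq N_0$ and $N^N\geq4|E|/p_0$. The random gadget meets all requirements with probability at least $p_0-g^2e^{-2N}-|E|N^{-N}>0$. We find a suitable one by enumerating all candidates, sets and injections, in time $|E|\,N^{O(N)}$. By the minimality of $N$, this is polynomial in $|E|$.
\end{proof}

\end{document}
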